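\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\X}{\mathsf X}
\newcommand{\CSL}{\mathrm{CSL}}
\newcommand{\CSLX}{\mathrm{CSL}_{\backslash\mathsf X}}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\tran}[1]{\xrightarrow{#1}}
\DeclareMathOperator*{\opt}{opt}

\begin{document}
\title{Bisimilarity and CSL Equivalence on Continuous-time Markov Decision Processes: Sharp Completeness Bounds and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bisimilarity and CSL Equivalence on CTMDPs}
\institute{}
\maketitle

\begin{abstract}
We study when strong bisimilarity coincides with the equivalence induced by continuous stochastic logic (CSL) on finite continuous-time Markov decision processes (CTMDPs). Song, Zhang and Godskesen stated that it does so on non 2-step recurrent CTMDPs. We refute this with three states and prove a sharp replacement. The two relations coincide on all CTMDPs with at most $m$ transitions, $d$ successors and $\rho$ exit rates per state if and only if $m\le2$, or $d=1$, or $\rho=1$ and $\min(m,d)\le3$. They also coincide whenever each state has one exit rate and its distributions lie in a plane. We then show that no decidable criterion is exact. For rational CTMDPs, CSL equivalence is $\Pi^0_1$-complete and its coincidence with bisimilarity is $\Sigma^0_1$-complete, already for uniform CTMDPs with a bounded number of states. The results concern schedulers that choose on entering a state and know the elapsed time, and hold for both the pointwise and the continuous semantics of CSL.
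\end{abstract}

\section{Introduction}
Continuous-time Markov decision processes (CTMDPs) combine exponential delays with non-deterministic choice, and their properties are commonly written in continuous stochastic logic (CSL)~\cite{Aziz,BHHK}. Strong bisimilarity $\sim$ preserves CSL~\cite{NK}, so a model may be replaced by its quotient before it is checked. That quotient is the coarsest one that respects all formulas exactly when $\sim$ equals the logical equivalence $\sim_\CSL$. Equality always holds for continuous-time Markov chains (CTMCs)~\cite{BKHW,DP}, but not for CTMDPs.

The main theorem of Song, Zhang and Godskesen~\cite[Theorem~2]{SZG} states that equality holds for \emph{non 2-step recurrent} CTMDPs. They also give an NP-hardness argument for $\sim_\CSL$, and suggest computing this relation when simpler tests for their condition are inconclusive.

That theorem turns out to be false, so its hypothesis has to be replaced and cannot simply be weakened. We find that completeness is governed by the dimension of the choice available in a state. Up to dimension two, with one exit rate per state, CSL recovers this choice exactly, whatever the rest of the model does. In dimension three it can fail to do so, and in some fixed higher dimension it is undecidable whether it does.

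We work with finite CTMDPs and the timed schedulers of~\cite{SZG}. Our contributions hold both for the pointwise semantics of~\cite{SZG} and for the continuous semantics of~\cite{BHHK}:
\begin{enumerate}
\item We give a non 2-step recurrent CTMDP with three states on which ${\sim}\neq{\sim_\CSL}$ (Example~\ref{ex:three}).
\item We prove ${\sim}={\sim_\CSL}$ for a class of CTMDPs that we call \emph{thin} (Theorem~\ref{thm:thin}). Membership can be tested in polynomial time, and recurrence is not restricted. A version for weak bisimilarity follows for uniform thin CTMDPs.
\item We determine exactly which bounds on the numbers of transitions, successors and exit rates per state guarantee equality (Theorem~\ref{thm:bounds}).
\item We prove that $\sim_\CSL$ is undecidable, and that it is undecidable whether ${\sim}={\sim_\CSL}$ (Theorem~\ref{thm:undec}). Hence no decidable hypothesis is both necessary and sufficient for equality.
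\end{enumerate}

\paragraph{Related work.}
Strong bisimulation for CTMDPs is due to Neuh\"au{\ss}er and Katoen~\cite{NK}. We use the variant of~\cite{SZG}, which has combined transitions in the style of Segala and Lynch~\cite{SL}. Two ideas in our completeness proof come from~\cite{SZG}: next formulas reveal the exit rates of a state, and for one rate and two successors they also reveal its distributions. The same paper considers the richer logic $\CSL^*$, whereas we keep CSL unchanged. The discrete-time question is studied in~\cite{SZGN}.

Our lower bound reduces from Hilbert's tenth problem~\cite{Mat}. The use of trigonometric penalty terms to force integrality goes back to Richardson~\cite{Rich}, whose expressions have many variables or nested sines. Van der Meyden and Patra~\cite{MP} encode Diophantine equations in Markov chains with one time variable per unknown. An until formula has only two time parameters and produces no nested functions, so we pack all unknowns into two reals, using the classical fact that powers of a Pisot number approach integers. Simulating signed linear systems by differences of probabilities is a known technique; see~\cite{AAOW} for Markov chains and~\cite{MSS} for CTMDPs. The latter paper shows that time-bounded reachability is decidable under Schanuel's conjecture. That problem has a fixed time bound, while logical equivalence quantifies over all bounds.

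\paragraph{Organization of the paper.}
Section~\ref{sec:pre} fixes the model and the logic. Section~\ref{sec:bis} contains the counterexamples and the completeness theorems, and Section~\ref{sec:undec} the undecidability result. Section~\ref{sec:rel} makes a comparison with other models, and Section~\ref{sec:con} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
For a distribution $\mu$ on a finite set $S$ and $D\subseteq S$, let $\mu(D)=\sum_{s\in D}\mu(s)$. We write $\D_s$ for the Dirac distribution at $s$, $\one_D$ for the indicator vector of $D$, and $\one$ for $\one_S$. Given an equivalence $\R$, a set is \emph{$\R$-closed} if it is a union of classes, and $\mu\,\R\,\nu$ means that $\mu$ and $\nu$ agree on every class.

\subsection{Continuous-time Markov Decision Processes}
\begin{definition}[CTMDP]
A CTMDP $\C$ consists of a finite set $S$ of states, a labelling $L:S\to2^{AP}$ with $AP$ finite and non-empty, and finitely many transitions $s\tran\lambda\mu$. Here $\lambda>0$ is the exit rate and $\mu$ is a distribution on $S$. Every state has at least one transition.
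\end{definition}
The \emph{successors} of $s$ are the states in the supports of its transitions. A CTMC has one transition per state. A CTMDP is \emph{uniform} if all transitions have the same rate, and \emph{rational} if all rates and probabilities are rational. The largest rate is denoted by $\Lambda$. A \emph{sink} is a state $z$ whose only transition is $z\tran1\D_z$.

\subsection{Paths and Schedulers}
A path $\omega$ is a sequence of states $\omega[0],\omega[1],\dots$ entered at times $0=\tau_0<\tau_1<\cdots$. The times $\tau_i$ with $i\ge1$ are its \emph{jumps}, and self-loops count as jumps. The state occupied at time $t$ is $\omega@t$.

As in~\cite{SZG} we use total time positional schedulers~\cite{NSK}. On entering a state, a scheduler $\sigma$ draws one of its transitions, with probabilities that depend measurably on the state and the elapsed time. If it draws $s\tran\lambda\mu$, the process waits for an exponential time of rate $\lambda$ and then moves according to $\mu$. This defines a measure $\Pr_{\sigma,s}$ on the paths from $s$.

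\subsection{Continuous Stochastic Logic}
State and path formulas are given by
\[
\varphi::=\mathit{ap}\mid\neg\varphi\mid\varphi\land\varphi\mid\mathcal P_{\bowtie p}(\psi),\qquad
\psi::=\X^I\varphi\mid\varphi\U^I\varphi,
\]
where $\mathit{ap}\in AP$, $p\in[0,1]$, ${\bowtie}\in\{<,\le,\ge,>\}$, and $I=[a,b]$ with $0\le a\le b\le\infty$ and $a$ finite. We read $[a,\infty]$ as $[a,\infty)$. As in~\cite{SZG}, there is no steady-state operator. A state $s$ satisfies $\mathcal P_{\bowtie p}(\psi)$ if $\Pr_{\sigma,s}(\psi)\bowtie p$ for all $\sigma$.

We identify state formulas with the sets of states that satisfy them. A path satisfies $\X^IB$ if $\tau_1\in I$ and $\omega[1]\in B$. It satisfies $A\U^IB$
\begin{itemize}
\item in the \emph{pointwise semantics}, if for some $i$ we have $\tau_i\in I$, $\omega[i]\in B$, and $\omega[j]\in A$ for all $j<i$;
\item in the \emph{continuous semantics}, if for some $t\in I$ we have $\omega@t\in B$, and $\omega@t'\in A$ for all $t'<t$.
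\end{itemize}
Either semantics may be fixed for the rest of the paper.

Let $V_s^{\max}(\psi)$ and $V_s^{\min}(\psi)$ be the supremum and infimum of $\Pr_{\sigma,s}(\psi)$ over $\sigma$, and let $\opt$ stand for $\max$ or $\min$. Clearly
\[
V_s^{\opt}(\X^IB)=\opt_{s\tran\lambda\mu}(e^{-\lambda a}-e^{-\lambda b})\,\mu(B).
\]
For $t\le b$ put $I\ominus t=[\max(a-t,0),b-t]$. The next lemma collects standard facts about until formulas.

\begin{lemma}\label{lem:bell}
Fix $A,B\subseteq S$ and write $V_q(I)$ for $V_q^{\opt}(A\U^IB)$.
\begin{enumerate}
\item If $a=0$ and $q\in B$, then $V_q(I)=1$. Otherwise $V_q(I)=0$ for $q\notin A$, and for $q\in A$,
\begin{equation}\label{eq:bell}
V_q(I)=\opt_{q\tran\lambda\mu}\int_0^b\lambda e^{-\lambda t}\sum_{q'}\mu(q')V_{q'}(I\ominus t)\,dt .
\end{equation}
The one exception is $q\in A\cap B$ in the continuous semantics, where $\int_0^b$ is replaced by $e^{-\lambda a}+\int_0^a$.
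\item The value $V_q(I)$ is attained by a scheduler.
\item $V_q([a,b])$ is continuous on $0<a\le b<\infty$, and $V_q([0,b])$ is continuous in $b$. Moreover $V_q([a,b])\to V_q([a,\infty))$ as $b\to\infty$.
\end{enumerate}
\end{lemma}

\paragraph{Logic equivalences.}
We write $s\sim_\CSL r$ if $s$ and $r$ satisfy the same state formulas, and $s\sim_{\CSLX}r$ if they satisfy the same state formulas without $\X$. Since $S$ is finite, the sets defined by CSL formulas are exactly the $\sim_\CSL$-closed sets. Equivalent states therefore have the same values $V^{\opt}(\psi)$ for every $\psi$ built from such sets.

\section{Bisimilarity and CSL Equivalence}\label{sec:bis}
We begin with two examples that test the condition of~\cite{SZG}. We then introduce thin CTMDPs, prove completeness for them, and show that the resulting bounds are optimal.

\subsection{Strong Bisimulation}
For an equivalence $\R$, let $P^\lambda_\R(s)\subseteq\mathbb R^{S/\R}$ be the convex hull of the vectors $(\mu(C))_{C\in S/\R}$ with $s\tran\lambda\mu$. Its points are the combined transitions of $s$ with rate $\lambda$, taken modulo $\R$.

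\begin{definition}[Strong Bisimulation~\cite{SZG}]
An equivalence $\R$ is a strong bisimulation if $s\,\R\,r$ implies $L(s)=L(r)$ and $P^\lambda_\R(s)=P^\lambda_\R(r)$ for all $\lambda$. The largest one is denoted by $\sim$.
\end{definition}

It is known that ${\sim}\subseteq{\sim_\CSL}$~\cite{NK,SZG}; Appendix~\ref{app:pre} recalls why.

In~\cite{SZG}, a non-silent state $s$ is called \emph{2-step recurrent} if it has more than two successors and a transition $s\tran\lambda\mu$ with the following property: for every $s'\notin[s]$ in the support of $\mu$, all transitions of $s'$ stay within $[s]\cup[s']$. The classes are those of $\sim_\CSL$, and the meaning of ``silent'' will not matter here. A CTMDP is \emph{non 2-step recurrent} if it has no such state.

\begin{example}\label{ex:three}
Take a sink $u$ and two states $s,r$ with $L(s)=L(r)\ne L(u)$. Both $s$ and $r$ have the transitions \emph{go} and \emph{wait} below, and only $r$ has \emph{mix}:
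\[
\text{go: }\tran1\D_u,\qquad\text{wait: }\tran2\D_s,\qquad
\text{mix: }\tran2\tfrac12\D_s+\tfrac12\D_u .
\]
No state has more than two successors, so this CTMDP is non 2-step recurrent. We have $s\not\sim r$, because $s$ cannot reach $u$ by a transition of rate $2$. However, mix is never strictly better or strictly worse than both of the other choices, and so $s\sim_\CSL r$ (Appendix~\ref{app:three}). This refutes~\cite[Theorem~2]{SZG}.\qed
\end{example}

Conversely, the example that motivates 2-step recurrence is one on which CSL is in fact complete.

\begin{example}\label{ex:source}
In~\cite[Example~1]{SZG}, a state $s_0$ moves at rate $1$ to three differently labelled sinks $u_1,u_2,u_3$, with distribution $(0.3,0.3,0.4)$ or $(0.5,0.4,0.1)$. A state $r_0$ with the same label has the further choice $(0.4,0.3,0.3)$. The two are claimed there to be CSL equivalent. Consider, however,
\[
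\psi=\{s_0,r_0,u_1\}\U^{[a,\infty)}\{u_1,u_3\},\qquad e^{-a}=3/4 .
\]
Given that the first jump leads to $u_1$, $u_2$ or $u_3$, the probability of $\psi$ is $1$, $0$ or $3/4$ respectively. The three choices thus yield $0.6$, $0.575$ and $0.625$, and $\mathcal P_{\le0.6}(\psi)$ separates $s_0$ from $r_0$.\qed
\end{example}

In Example~\ref{ex:source} an until formula assigns three different weights to the successors, and the middle weight can be tuned. We shall see that enough such weights are always available to reconstruct a polygon. This suggests the following class.

\begin{definition}[Thin CTMDPs]\label{def:thin}
A state $s$ is thin with respect to an equivalence $\R$ if one of the following holds:
\begin{enumerate}
\item[(t1)] all transitions of $s$ have the same rate $\lambda$, and $\dim P^\lambda_\R(s)\le2$;
\item[(t2)] $s$ has at most two transitions, after identifying those with equal rates and $\R$-equivalent distributions;
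\item[(t3)] all successors of $s$ lie in one class of $\R$.
\end{enumerate}
A CTMDP is thin with respect to $\R$ if all its states are. It is \emph{thin} if it is thin with respect to $\sim$.
\end{definition}

Thinness is preserved when $\R$ is made coarser. A state with one rate satisfies (t1) if it has at most three transitions or at most three successors. In general, (t1) allows any number of each.

\begin{theorem}\label{thm:thin}
If $\C$ is thin with respect to some equivalence $\R\subseteq{\sim_\CSL}$, in particular if $\C$ is thin, then ${\sim}={\sim_\CSL}$.
\end{theorem}

The two classes of models are incomparable: Example~\ref{ex:source} is thin and 2-step recurrent, and Example~\ref{ex:three} is neither.

To see the limits of Theorem~\ref{thm:thin} we use a construction that will serve again in Section~\ref{sec:undec}. Let $\mathcal M$ be a CTMC with all rates $1$, state set $Q$ and pairwise distinct labels. Let $\ell_1,\dots,\ell_k$ be linear forms on $\mathbb R^Q$, each with rational coefficients that sum to zero. Let $\mu_0$ be the uniform distribution on $Q$, and put $\mu_i=\mu_0-\varepsilon\ell_i$, with a rational $\varepsilon>0$ so small that all entries are positive. The CTMDP $\mathcal M[\ell_1,\dots,\ell_k]$ adds two states $s,r$ with a common new label and transitions
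\[
s\tran1\mu_i\quad(1\le i\le k),\qquad r\tran1\mu_i\quad(0\le i\le k).
\]
Call a path formula \emph{symmetric} if each of its sets contains both or neither of $s,r$. For such a formula $\psi$ and $q\in Q$, let $w_q(\psi)$ be the probability of $\psi$ given that the first jump leads to $q$. This number is the same from $s$ and from $r$.

\begin{lemma}\label{lem:cone}
Suppose that $\ell_1,\dots,\ell_k$ are all positive at some point of $\mathbb R^Q$. Then $s\not\sim r$. Moreover, $s\not\sim_\CSL r$ iff for some symmetric $\psi$ the numbers $\ell_1(w(\psi)),\dots,\ell_k(w(\psi))$ are all positive or all negative.
\end{lemma}

\begin{example}\label{ex:four}
Let $\mathcal M$ consist of four sinks $1,2,3,4$, and let $\ell_i(w)=w_{i+1}-w_i$ for $i=1,2,3$. The weight of a sink under $A\U^IB$ depends only on whether it lies in $A\cap B$, in $B\setminus A$, or outside $B$. A next formula gives at most two weights. So $w(\psi)$ never has four distinct entries, and Lemma~\ref{lem:cone} gives $s\sim_\CSL r$ and $s\not\sim r$. Here there is one rate, and $r$ has four transitions, four successors and a polytope of dimension three.\qed
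\end{example}

Thus the dimension in (t1) cannot be raised. Together with the examples, Theorem~\ref{thm:thin} settles the question for all bounds on local branching.

\begin{theorem}\label{thm:bounds}
Let $m,d,\rho\in\{1,2,\dots,\infty\}$. The following are equivalent:
\begin{enumerate}
\item ${\sim}={\sim_\CSL}$ on every CTMDP in which each state has at most $m$ transitions, $d$ successors and $\rho$ distinct exit rates;
\item $m\le2$, or $d=1$, or $\rho=1$ and $\min(m,d)\le3$.
\end{enumerate}
\end{theorem}

\subsection{Weak Bisimulation}
The uniformization $\bar\C$ of $\C$ has a copy $\bar s$ of each state $s$. It replaces each transition $s\tran\lambda\mu$ by one of rate $\Lambda$ with distribution $\frac\lambda\Lambda\mu+(1-\frac\lambda\Lambda)\D_s$. Following~\cite{SZG}, states $s,r$ are \emph{weakly bisimilar}, written $s\approx r$, if $\bar s\sim\bar r$ in $\bar\C$. On a uniform CTMDP we have ${\approx}={\sim}$. The next operator also becomes redundant there, as observed in~\cite{SZG}; we give a direct proof.

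\begin{lemma}\label{lem:nonext}
On a uniform CTMDP, ${\sim_{\CSLX}}={\sim_\CSL}$.
\end{lemma}

Applying Theorem~\ref{thm:thin} to $\bar\C$ gives the following.

\begin{corollary}\label{cor:weak}
If $\bar\C$ is thin, then $s\approx r$ iff $\bar s\sim_{\CSLX}\bar r$ in $\bar\C$. In particular, ${\approx}={\sim_{\CSLX}}$ on uniform thin CTMDPs.
\end{corollary}

The hypothesis holds, for arbitrary rates, if each state of $\C$ has at most three transitions or at most two successors other than itself. Note that the formulas are evaluated in $\bar\C$. This matters in the pointwise semantics: two equally labelled states that only loop, at rates $1$ and $2$, are weakly bisimilar but give different probabilities to $S\U^{[1,2]}S$ in $\C$.

\subsection{Determining Thin CTMDPs}
For a rational CTMDP, $\sim$ can be computed in polynomial time by treating rates as actions~\cite{CS}. Conditions (t1)--(t3) then need only counting and a rank computation for each state. By Theorem~\ref{thm:thin}, a CTMDP is thin with respect to $\sim_\CSL$ iff it is thin with respect to $\sim$. The test therefore decides the hypothesis of that theorem exactly.

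\section{Undecidability of CSL Equivalence}\label{sec:undec}
One might hope to enlarge the class of thin CTMDPs to an exact criterion, or to find a computable variant of bisimilarity that equals $\sim_\CSL$. We show that both are impossible.

The first step is to express a Diophantine equation through two real parameters, which will become the position and the length of a time interval. A \emph{representation} of an entire function $H(x,y)$ consists of a row vector $u$, square matrices $M_1,M_2$ and a column vector $v$, all rational, such that
\[
\partial_x^i\partial_y^jH(0,0)=uM_1^iM_2^jv\qquad(i,j\ge0).
\]

\begin{lemma}\label{lem:H}
From an integer polynomial $p$ one can compute a representation of an entire function $H$, divisible by $x^3y^2$, with the following properties:
\begin{enumerate}
\item if $p$ has no integer zero, then $H\le0$ on $[0,\infty)^2$;
\item if $p$ has an integer zero, then $H(x_k,y_k)>0$ along a sequence with $x_k,y_k\to\infty$.
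\end{enumerate}
The dimension of the representation is bounded in terms of the degree and the number of variables of $p$.
\end{lemma}

The second step builds a CTMC in which one linear form of the weights $w(A\U^{[x,x+y]}B)$ equals $e^{-x-y}H(x,y)$, for suitable $A$ and $B$. Further linear forms exclude all other path formulas. Lemma~\ref{lem:cone} then gives the lower bounds below.

\begin{theorem}\label{thm:undec}
For rational CTMDPs:
\begin{enumerate}
\item deciding whether $s\sim_\CSL r$ is $\Pi^0_1$-complete;
\item deciding whether ${\sim}={\sim_\CSL}$ is $\Sigma^0_1$-complete.
\end{enumerate}
Both lower bounds hold for uniform, non 2-step recurrent CTMDPs with a bounded number of states and transitions, in which only two states have more than one transition.
\end{theorem}

Since these CTMDPs are uniform, Lemma~\ref{lem:nonext} carries the lower bounds over to the weak setting.

\begin{corollary}
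On the same class it is undecidable whether $s\sim_{\CSLX}r$, and whether ${\approx}={\sim_{\CSLX}}$.
\end{corollary}

In particular, equality fails on some uniform non 2-step recurrent CTMDPs, so the weak completeness statement~\cite[Theorem~3]{SZG} is false as well.

\section{Relation to MDPs and CTMCs}\label{sec:rel}
Every CTMC satisfies (t2), so Theorem~\ref{thm:thin} contains the characterization of strong bisimilarity on finite CTMCs~\cite{BKHW}. Logical equivalence on CTMCs is thus decidable in polynomial time. Theorem~\ref{thm:undec} shows that adding two non-deterministic states makes it undecidable.

Theorem~\ref{thm:thin} depends on continuous time. Read as states of a discrete-time Markov decision process (MDP), $s_0$ and $r_0$ of Example~\ref{ex:source} satisfy the same formulas of $\mathrm{PCTL}^*$ without being bisimilar~\cite{SZGN}. In discrete time the weight of a sink is $0$ or $1$, so there is no middle weight to tune.

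\section{Conclusion and Future Work}\label{sec:con}
CSL characterizes strong bisimilarity on thin CTMDPs, the branching bounds that follow from this are optimal, and no decidable condition describes all the CTMDPs on which the characterization holds.

We leave open the least dimension of choice at which $\sim_\CSL$ becomes undecidable; with one rate per state it is at least three. Our reduction uses cycles and intervals with a positive left end. It therefore does not settle decidability for CTMDPs whose only cycles are self-loops, or for the fragment of CSL with intervals $[0,b]$.

\appendix
\section{Proofs of Section~\ref{sec:pre}}\label{app:pre}
We use two facts about until properties of finite discrete-time MDPs~\cite[Section~10.6]{BK}. Their maximal and minimal probabilities are attained by memoryless schedulers, and they are the limits of the corresponding $n$-step values.

\subsection{Proof of Lemma~\ref{lem:bell}}
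\begin{proof}
Let $b<\infty$. For a scheduler $\sigma$, let $f^\sigma(q,t)$ be the probability of $A\U^{I\ominus t}B$ when $q$ is entered at time $t\le b$. Conditioning on the next jump shows that $f^\sigma$ satisfies the equations of clause~1, with $\opt$ replaced by the average under $\sigma$.

Both systems define monotone contractions on the bounded measurable functions of $(q,t)$, with modulus $1-e^{-\Lambda b}$. Hence the solution of the $\opt$ system bounds every $f^\sigma$. It equals $f^\sigma$ for the scheduler that always takes the first optimal transition in a fixed order. This proves clauses~1 and~2.

Let $b=\infty$. For $t\ge a$ the problem is an untimed until problem in the embedded MDP, which has a memoryless optimal scheduler. For $t<a$ the argument above applies, with modulus $1-e^{-\Lambda a}$.

For clause~3, compare $[a,b]$ and $[a',b']$, where $a,a'$ are both positive or both zero. The two formulas agree on a path unless it jumps between $a$ and $a'$ or between $b$ and $b'$. This has probability at most $\Lambda(|a-a'|+|b-b'|)$ under every scheduler.

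Next, the probability that $n$ jumps occur by time $b$ tends to $1$ as $b\to\infty$, uniformly in the scheduler. Convergence of the $n$-step values therefore gives $V_q([0,b])\to V_q([0,\infty))$. For $a>0$, the contractions on $t<a$ have a common modulus, and their inhomogeneous terms converge uniformly by dominated convergence. So their fixed points converge too.\qed
\end{proof}

The inclusion ${\sim}\subseteq{\sim_\CSL}$ follows by induction on formulas. For fixed $\lambda$, the expressions being optimized are affine in $\mu$. If $A$ and $B$ are $\sim$-closed, the contraction therefore preserves the functions that are constant on $\sim$-classes. Unbounded intervals are covered by clause~3.

\section{Proofs of Section~\ref{sec:bis}}
\subsection{Proof of the Claim in Example~\ref{ex:three}}\label{app:three}
\begin{proof}
By induction on formulas, it suffices to show that $s$ and $r$ have the same optimal values for path formulas whose sets contain both or neither of them. We may assume that $I=[a,b]$ is bounded. Put $y=b-a$.

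Under $\X^I\{s,r\}$, mix has half the value of wait, and go has value $0$. Under $\X^I\{u\}$, wait has value $0$ and mix has value $\int_Ie^{-2t}dt$, which is at most the value $\int_Ie^{-t}dt$ of go. Under $\X^IS$, mix and wait agree.

Now let $\psi=A\U^IB$. The values are trivially equal unless $s\in A$, and $a>0$ or $s\notin B$. Let $\tau$ be the time at which $u$ is first entered. Under every scheduler, jumps occur with intensity between $1$ and $2$. Jumps into $u$, including its self-loop, occur with intensity at most $1$. These bounds give the following ranges from both $s$ and $r$. Each end is attained by choosing go at once or by waiting forever.
\begin{itemize}
\item \emph{$s\in B$, continuous semantics.} If $u\in A\cap B$, then $\psi$ always holds. Otherwise $\psi$ is the event $\tau>a$, with range $[e^{-a},1]$.
\item \emph{$s\in B$, pointwise semantics.} The formula requires a jump in $I$, and the maximum is $1-e^{-2y}$. If $u\notin B$, the minimum is $0$. If $u\in A\cap B$, any jump in $I$ suffices, and the minimum is $1-e^{-y}$. If $u\in B\setminus A$, we also need $\tau\ge a$, and the minimum is $e^{-a}(1-e^{-y})$.
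\item \emph{$s\notin B$.} The minimum is $0$, and so is the maximum if $u\notin B$. If $u\in A\cap B$, the maximum is $1-e^{-b}$ in the continuous semantics and $1-e^{-y}$ in the pointwise semantics.
\end{itemize}

There remains the maximum for $s\notin B$ and $u\in B\setminus A$, where $\psi$ is the event $\tau\in I$. Let $f(t)=V^{\max}_s(I\ominus t)$ for $t\le b$, and $f(t)=0$ for $t>b$. Then $f=\max(G,W)$, where
\[
G(t)=\int_t^\infty e^{-(t'-t)}\one_I(t')\,dt',\qquad
W(t)=\int_t^\infty2e^{-2(t'-t)}f(t')\,dt'
\]
are the values of go and wait. For $t\ge a$, the intensity bound gives $f=G$. Since $W'=2(W-f)\le0$ almost everywhere, $W$ is non-increasing. For $t\le a$ we have $G(t)=e^tG(0)$, and so
\[
f(t)-G(t)\le e^t(f(0)-G(0)).
\]
Integrating $(e^{-2t}G)'=-e^{-2t}(G+\one_I)$ gives $G(0)=\int_0^\infty e^{-2t}(G+\one_I)\,dt$. The value of mix is therefore
\[
\int_0^\infty e^{-2t}(f+\one_I)\,dt=G(0)+\int_0^ae^{-2t}(f-G)\,dt\le f(0).
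\]
Hence $V_r^{\max}(\psi)=V_s^{\max}(\psi)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thin}}
\begin{proof}
The CTMDP is thin with respect to $\sim_\CSL$, so we may take $\R={\sim_\CSL}$. We show that $\R$ is a strong bisimulation. Classes and closed sets refer to $\R$. Let $s\,\R\,r$ and $C_0=[s]$. Clearly $L(s)=L(r)$.

For closed $D$, the formula $\X^{[0,\infty)}D$ shows that the least and the greatest value of $\mu(D)$ over the transitions of a state are the same for all states of a class. Also, $V_s^{\max}(\X^{[a,2a]}S)$ is the maximum of $e^{-\lambda a}-e^{-2\lambda a}$ over the rates of $s$. It equals $1/4$ iff $(\ln2)/a$ is one of these rates. So $s$ and $r$ have the same set of rates.

\medskip\noindent\emph{Several rates.}
If one of $s,r$ satisfies (t3), then both do, with the same class, and we are done. Otherwise each has exactly two transitions modulo $\R$, with rates $\lambda_1\ne\lambda_2$. Let their distributions be $\mu_1,\mu_2$ for $s$ and $\nu_1,\nu_2$ for $r$. Adding the maximal and minimal values of $\X^{[a,\infty)}C$ gives
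\[
e^{-\lambda_1a}\mu_1(C)+e^{-\lambda_2a}\mu_2(C)=e^{-\lambda_1a}\nu_1(C)+e^{-\lambda_2a}\nu_2(C)
\]
for all $a\ge0$ and all classes $C$. The exponentials are linearly independent, so $\mu_i\,\R\,\nu_i$.

\medskip\noindent\emph{One rate $\lambda$.}
Put $P=P^\lambda_\R(s)$ and $P'=P^\lambda_\R(r)$. Both have dimension at most two. Let
\[
Z=\Big\{w\in\mathbb R^{S/\R}\ \Big|\ \max_{\mu\in P}\langle\mu,w\rangle=\max_{\mu\in P'}\langle\mu,w\rangle\Big\}.
\]
The set $Z$ is closed under limits, positive scaling and addition of multiples of $\one$.

Call a class $C$ \emph{varying} if $\mu(C)$ is not constant on $P$, or equivalently on $P'$. If $C$ is not varying, then $\mu(C)$ is the same constant on $P$ and $P'$, so membership of $w$ in $Z$ does not depend on $w_C$. If no class is varying, then $P=P'$. Assume from now on that some class is varying.

Let $A,B$ be closed sets with $C_0\subseteq A\setminus B$, and define
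\[
w_C=\int_0^b\lambda e^{-\lambda t}\,V_C^{\opt}(A\U^{I\ominus t}B)\,dt,
\]
where $V_C$ is the common value of the states in $C$. By~\eqref{eq:bell}, the values of $A\U^IB$ at $s$ and $r$ are the optima of $\langle\mu,w\rangle$ over $P$ and $P'$. Hence
\begin{equation}\label{eq:Z}
w\in Z\ \text{ if }\opt=\max,\qquad -w\in Z\ \text{ if }\opt=\min .
\end{equation}
Put $\beta=e^{-\lambda a}-e^{-\lambda b}$. Then $w_C=\beta$ for $C\subseteq B\setminus A$, and $w_C=0$ for $C$ outside $A\cup B$.

\medskip\noindent\emph{Claim 1.}
Let $K$ be a class, and suppose that $K=C_0$ or that $C_0$ is not varying. Put $B=S\setminus(K\cup C_0)$, and suppose that $V^{\opt}_q(S\U^{[0,\infty)}B)=1$ for all $q$. Let $U$ be a closed set disjoint from $K$, and let $\theta<1$. Then $\one_U+\theta\one_K\in Z$ if $\opt=\max$, and $-(\one_U+\theta\one_K)\in Z$ if $\opt=\min$.

\smallskip
To prove this, take $A=U\cup K\cup C_0$. Since $A\cup B=S$, the formulas $A\U^{[0,y]}B$ and $S\U^{[0,y]}B$ agree. So $V_q([0,y])\to1$ as $y\to\infty$, for every $q$. Define
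\[
\delta(y)=\int_0^y\lambda e^{-\lambda t}\big(1-V_K([0,y-t])\big)\,dt .
\]
This is positive for $y>0$, because $K\cap B=\emptyset$. It tends to $0$ by dominated convergence. Choose
\[
a=\frac{\delta(y)}{\lambda(1-\theta)},\qquad I=[a,a+y],
\]
and let $y\to\infty$, so that $a\to0$.

For $q\in A$ we have $V_q(I\ominus t)\to1$ uniformly in $t<a$. This follows from Lemma~\ref{lem:bell}, since the first jump falls in $[a,y/2]$ with probability tending to $1$, and at least $y/2$ time units then remain. Splitting the integral for $w_C$ at $a$ gives
\[
w_C-\beta=\begin{cases}
0&\text{if }C\cap A=\emptyset,\\
\lambda a\,(1+o(1))&\text{if }C\subseteq U\setminus C_0,\\
\lambda a\,(1+o(1))-e^{-\lambda a}\delta(y)&\text{if }C=K.
\end{cases}
\]
Thus $(w-\beta\one)/(\lambda a)$ tends to $\one_U+\theta\one_K$, except possibly in the coordinate $C_0$ when $C_0\ne K$. That coordinate is then irrelevant, and Claim~1 follows from~\eqref{eq:Z}.

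\smallskip
Write $U'=S\setminus(U\cup K)$. Since
\[
\one_U+\theta\one_K=\one-\big(\one_{U'}+(1-\theta)\one_K\big),
\]
Claim~1 with $\opt=\min$, applied to $U'$ and $1-\theta$, gives $\one_U+\theta\one_K\in Z$ for all $\theta>0$.

\medskip\noindent\emph{Claim 2.}
There is a varying class $K$ such that $\one_U+\theta\one_K\in Z$ for all closed $U$ disjoint from $K$ and all $\theta\in\mathbb R$.

\smallskip
We distinguish three cases.
\begin{enumerate}
\item \emph{$C_0$ is varying.} Take $K=C_0$. Every state of $C_0$ has a transition that leaves $C_0$ with positive probability. So Claim~1 applies with $\opt=\max$ and covers $\theta<1$. If $\mu(C_0)=1$ for some $\mu\in P$, the same holds in $P'$, and for $\theta\ge1$ both maxima equal $\theta$. Otherwise every transition of every state of $C_0$ leaves $C_0$ with positive probability. Then Claim~1 applies with $\opt=\min$ and covers $\theta>0$.
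\end{enumerate}
In the other two cases $C_0$ is not varying. As some class is varying, $\mu(C_0)$ is a constant less than $1$. For a varying class $K$, consider the closed set
\[
T_K=\big\{q\ \big|\ V_q^{\min}\big(S\U^{[0,\infty)}(S\setminus(K\cup C_0))\big)=0\big\}\subseteq K\cup C_0 .
\]
\begin{enumerate}\setcounter{enumi}{1}
\item \emph{$T_K=\emptyset$ for some varying $K$.} For some $n$, the probability of leaving $K\cup C_0$ within $n$ jumps is bounded away from zero, over all states and schedulers. Hence this set is left almost surely. Claim~1 applies with both values of $\opt$ and covers all $\theta$.
\item \emph{$T_K\ne\emptyset$ for every varying $K$.} By~\eqref{eq:bell}, every state of $T_K$ has a transition supported in $T_K$. All transitions of $C_0$ leave $C_0$ with positive probability, so $K\subseteq T_K$. Under the transitions supported in $T_K$, a path from $K$ stays in $K\cup C_0$ and almost surely enters $K$ at arbitrarily late times.

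Let $W$ and $M$ be disjoint unions of varying classes. Apply~\eqref{eq:Z} with $\opt=\max$, $A=W\cup C_0$, $B=W\cup M$ and $I=[a,\infty)$. The vector $w$ equals $1$ on $W$, $e^{-\lambda a}$ on $M$, and $0$ on the other varying classes. After scaling and shifting, $Z$ contains every vector with at most three distinct entries. So any varying $K$ will do.
\end{enumerate}

\medskip\noindent\emph{Reconstruction.}
Fix $K$ as in Claim~2 and a closed $U$ disjoint from $K$. Project $P$ and $P'$ to the plane by $\mu\mapsto(\mu(K),\mu(U))$. The images have equal support functions in all directions $(\theta,1)$. The same holds in the directions $(\theta,-1)$, because
\[
-\one_U+\theta\one_K=\one_{U'}+(\theta+1)\one_K-\one .
\]
These directions are dense up to scaling, so the images coincide.

Now slice $P$ and $P'$ by $\mu(K)=t$, for $t$ in the common range of $\mu(K)$. Since $K$ is varying and both dimensions are at most two, the slices are segments or points. Write them as $[c-d,c+d]$ and $[c'-d',c'+d']$. Equality of the projections gives
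\[
c(U)=c'(U),\qquad d(U)^2=d'(U)^2
\]
for all closed $U$ disjoint from $K$. Also $c(K)=c'(K)=t$ and $d(K)=d'(K)=0$. Hence $c=c'$. Taking for $U$ one class or two classes gives $d(C)d(C')=d'(C)d'(C')$ for all $C,C'$, so $d'=\pm d$. All slices agree, and therefore $P=P'$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cone}}
\begin{proof}
We have $\langle\mu_i,w\rangle=\langle\mu_0,w\rangle-\varepsilon\ell_i(w)$. A point where all $\ell_i$ are positive therefore separates $\mu_0$ from the convex hull of $\mu_1,\dots,\mu_k$. The labels force every state of $Q$ to be a class of its own, so $s\not\sim r$.

Only the first choice of a scheduler matters. For symmetric $\psi$, the optimal values are thus the optima of $\langle\mu_i,w(\psi)\rangle$, over $i\ge1$ at $s$ and over $i\ge0$ at $r$. The maxima differ iff all $\ell_i(w(\psi))$ are positive, and the minima differ iff all are negative.

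If neither ever happens, induction on formulas gives $s\sim_\CSL r$. If one of them happens for $\psi$, then the sets in $\psi$ are Boolean combinations of atomic propositions, and a threshold between the two values separates $s$ from $r$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}
\begin{proof}
Under clause~2, every state satisfies (t2), (t3) or (t1) with respect to the identity, so Theorem~\ref{thm:thin} applies. If clause~2 fails, then $(m,d,\rho)$ is componentwise at least $(3,2,2)$ or at least $(4,4,1)$. Examples~\ref{ex:three} and~\ref{ex:four} then contradict clause~1.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nonext}}
\begin{proof}
Let $\R={\sim_{\CSLX}}$, and let $\lambda$ be the common rate. For an $\R$-closed set $D$ disjoint from $[s]$, as $b\to0$,
\[
V_s^{\opt}([s]\U^{[0,b]}D)=\lambda b\opt_{s\tran\lambda\mu}\mu(D)+O(b^2).
\]
So the optima of $\mu(D)$ are the same for all states of $[s]$. Taking complements covers the sets $D$ that contain $[s]$. Thus next formulas over $\R$-closed sets have values that are constant on $\R$-classes. The same holds for until formulas, by the definition of $\R$. By induction, every CSL formula defines an $\R$-closed set.\qed
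\end{proof}

\section{Proofs of Section~\ref{sec:undec}}
\subsection{Proof of Lemma~\ref{lem:H}}
\begin{proof}
Regard $p$ as a polynomial in $z=(z_0,\dots,z_{d-1})$, with $d\ge2$, that does not depend on $z_0$. Let $\nu\ge1$ bound its degree.

\medskip\noindent\emph{Step 1: a Pisot recurrence.}
The polynomial $\chi(X)=X^d-X^{d-1}-\dots-1$ has simple roots. One root $\theta$ lies in $(1,2)$, and the others have modulus less than $1$~\cite{Miles}. Compute a rational $\varrho<1$ that bounds these moduli. Let $F_k$ be the recurrence sequence with characteristic polynomial $\chi$ and initial values $F_0=\dots=F_{d-2}=0$, $F_{d-1}=1$. Then
\[
F_k=\kappa\theta^k+O(\varrho^k),\qquad\kappa=1/\chi'(\theta)>0 .
\]
For $\xi=(\xi_0,\dots,\xi_{2d-2})$, put $T(\xi)=(\xi_{d-1+i-j})_{0\le i,j<d}$ and $\Delta(\xi)=\det T(\xi)$. Let $m^{(k)}=(F_k,\dots,F_{k+2d-2})$. The matrix $T(m^{(0)})$ is unitriangular. Increasing $k$ by one multiplies $T(m^{(k)})$ by the companion matrix of $\chi$, whose determinant is $\pm1$. So $\Delta(m^{(k)})=1$ for even $k$.

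\medskip\noindent\emph{Step 2: a polynomial on a lattice.}
Let $\hat p(z,t)=t^\nu p(z/t)$, and for $\eta\in\mathbb R^d$ put
\[
R(\xi,\eta)=\hat p\big(\operatorname{adj}T(\xi)\,\eta,\ \Delta(\xi)\big).
\]
Both $\Delta$ and $R$ are homogeneous integer polynomials, of degrees $d$ and $d\nu$. Choose a rational $c$ with $|c-(2\pi)^d|<1/2$, and let
\[
J(\xi,\eta)=(\Delta(\xi)-c)^2+R(\xi,\eta)^2 .
\]
Its degree is at most $D=2d\nu$. For integer vectors $m,n$, homogeneity gives
\begin{equation}\label{eq:gap}
\begin{cases}
J(2\pi m,2\pi n)<1/4&\text{if }\Delta(m)=1\text{ and }p(T(m)^{-1}n)=0,\\
J(2\pi m,2\pi n)>4&\text{otherwise.}
\end{cases}
\end{equation}
In the first case $T(m)^{-1}n$ is an integer vector.

\medskip\noindent\emph{Step 3: approximate rounding.}
Choose $N$ with $\varrho^{2N}2^D<1$. Let $c_N$ be the mean of $(1-\cos t)^N$ over a period. It is rational, and $c_N\ge1$ by Jensen's inequality. Define
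\[
\Phi(t)=\frac1{c_N}\int_0^t(1-\cos t')^N\,dt' .
\]
This is $t$ plus a rational combination of $\sin t,\dots,\sin Nt$. It is increasing and fixes $2\pi\mathbb Z$ pointwise. If $t^*$ is a nearest point of $2\pi\mathbb Z$ to $t$, then
\[
|\Phi(t)-t^*|\le\pi(1-\cos t)^N .
\]
For $x,y\ge0$ put
\[
\mathbf t=(x,\theta x,\dots,\theta^{2d-2}x,\ y,\theta y,\dots,\theta^{d-1}y),\qquad
\Sigma=\sum_i(1-\cos\mathbf t_i)^N,
\]
and form $\Phi(\mathbf t)$ and $\mathbf t^*$ coordinatewise. If $x+y\ge1$, the entries of both vectors are bounded by $(4^d+7)(x+y)$. The mean value theorem then yields a computable positive integer $C_1$ with
\[
|J(\Phi(\mathbf t))-J(\mathbf t^*)|\le C_1(x+y)^D\Sigma .
\]
Define $G(x,y)=2-J(\Phi(\mathbf t))-C_1(x+y)^D\Sigma$. For $x+y\ge1$ we obtain
\begin{equation}\label{eq:G}
2-J(\mathbf t^*)-2C_1(x+y)^D\Sigma\ \le\ G(x,y)\ \le\ 2-J(\mathbf t^*).
\end{equation}
If $p$ has no integer zero, then~\eqref{eq:gap} gives $G<-2$ on this region.

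Suppose instead that $p(z)=0$ with $z\in\mathbb Z^d$. By increasing $z_0$ we may assume that $\zeta=\sum_jz_j\theta^{d-1-j}$ is positive. For even $k$ put
\[
x_k=2\pi\kappa\theta^k,\qquad y_k=\zeta x_k,\qquad m=m^{(k)},\qquad n=T(m)z .
\]
Then $m_i=\kappa\theta^{k+i}+O(\varrho^k)$ and $n_i=\kappa\zeta\theta^{k+i}+O(\varrho^k)$. So at $(x_k,y_k)$ we have $\mathbf t=2\pi(m,n)+O(\varrho^k)$. For large $k$ it follows that $J(\mathbf t^*)<1/4$, while
\[
(x_k+y_k)^D\Sigma=O\big((2^D\varrho^{2N})^k\big)\to0 .
\]
By~\eqref{eq:G}, $G(x_k,y_k)>1$ for all large even $k$.

\medskip\noindent\emph{Step 4: rational Taylor coefficients.}
Let $\Gamma(\vartheta;x,y)$ be the expression for $G$ with $\theta$ replaced by a variable $\vartheta$. It is an explicit rational combination of terms
\[
\vartheta^hx^iy^j\operatorname{cs}\big(f(\vartheta)x+g(\vartheta)y\big),
\]
where $\operatorname{cs}\in\{\cos,\sin\}$ and $i,j\le D$. Here $f,g$ are integer polynomials of degree at most $2d-2$, with coefficients bounded by $ND$.

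Compute an integer $C_2\ge1$ with $|\Gamma(\vartheta;x,y)|\le C_2e^{C_2(x+y)}$ for all roots $\vartheta$ of $\chi$ and all $x,y\ge0$. Then compute an integer $C_3$ with $dC_2e^{C_2-C_3(\theta-1)}<1$. Put
\[
G_1(x,y)=\sum_{\chi(\vartheta)=0}e^{C_3\vartheta(x+y)}\,\Gamma(\vartheta;x,y).
\]
This is real for real $x,y$. The roots other than $\theta$ have real part less than $1$. So for $x+y\ge1$,
\[
\big|e^{-C_3\theta(x+y)}G_1-G\big|\le dC_2e^{(C_2-C_3(\theta-1))(x+y)},
\]
and the right side is less than $1$ and tends to $0$ as $x+y\to\infty$. Thus $G_1<0$ on $x+y\ge1$ if $p$ has no zero, and $G_1(x_k,y_k)\to\infty$ if it has one. Compute an integer $C_4$ that bounds $|G_1|$ for $x,y\ge0$ with $x+y\le1$. Then
\[
H=x^3y^2(G_1-C_4)
\]
has the two required properties.

It remains to represent $H$. Let $E$ be the column vector of the monomials $x^iy^j$ and of the functions
\[
\sum_{\chi(\vartheta)=0}\vartheta^hx^iy^je^{C_3\vartheta(x+y)}\operatorname{cs}\big(f(\vartheta)x+g(\vartheta)y\big),
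\]
for $h<d$, $i,j\le D+3$, both choices of $\operatorname{cs}$, and all pairs $(f,g)$ as above. By reducing powers of $\vartheta$ modulo $\chi$, we compute rational $u,M_1,M_2$ with
\[
H=uE,\qquad\partial_xE=M_1E,\qquad\partial_yE=M_2E .
\]
The entries of $v=E(0,0)$ are $0$, $1$ or power sums of the roots of $\chi$, and hence computable integers. Then $\partial_y^j\partial_x^iH=uM_1^iM_2^jE$, which gives the representation. The length of $E$ depends only on $d$ and $\nu$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undec}}
\begin{proof}
Given an integer polynomial $p$, we construct a CTMDP with states $s\not\sim r$ such that $s\not\sim_\CSL r$ iff $p$ has an integer zero. Put $\iota=0$ for the pointwise semantics and $\iota=1$ for the continuous semantics.

\medskip\noindent\emph{Step 1: normalization.}
Take $H$ from Lemma~\ref{lem:H}, and let $h(i,j)=\partial_x^i\partial_y^jH(0,0)$ and $h(i,-1)=0$. Then $h(i,j)=0$ if $i<3$ or $j<2$. Define $g(m,n)=h(m+1+\iota,\,n-\iota)$ for $m,n\ge0$, so that
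\begin{equation}\label{eq:vanish}
g(0,n)=g(m,0)=g(m,1)=0 .
\end{equation}
The array $g$ also has the form $uM_1^mM_2^nv$. For $\iota=0$, replace $u$ by $uM_1$. For $\iota=1$, replace the four data by
\[
(uM_1^2,\ 0),\qquad\begin{pmatrix}M_1&0\\0&0\end{pmatrix},\qquad
\begin{pmatrix}M_2&v\\0&0\end{pmatrix},\qquad\begin{pmatrix}0\\1\end{pmatrix}.
\]
From now on $u,M_1,M_2,v$ represent $g$. By adding an unused coordinate, we may assume $u\ne0$. Put
\[
N_0=M_2,\qquad N_1=M_1-M_2,\qquad c=v-M_2v .
\]
Multiplying $M_1$, $M_2$ and $v$ by a rational $\varepsilon>0$ replaces $H(x,y)$ by $H(\varepsilon x,\varepsilon y)$, which has the same properties. We may therefore assume that for every index $k$,
\[
n_k+|c_k|\le\tfrac14,\qquad\text{where }n_k=\sum_l\big(|N_0[k,l]|+|N_1[k,l]|\big).
\]

\medskip\noindent\emph{Step 2: the chain.}
The CTMC $\mathcal M$ has all rates $1$ and pairwise distinct labels. Its states are three sinks $z_0,z_1,z_2$, a state $o$ that always moves to $z_1$, and \emph{core states} $(k,\eta,\gamma)$ for each index $k$, sign $\eta\in\{+1,-1\}$ and mark $\gamma\in\{0,1\}$. From $(k,\eta,\gamma)$ the chain moves
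\begin{itemize}
\item to $(l,\ \eta\operatorname{sgn}N_{\gamma'}[k,l],\ \gamma')$ with probability $|N_{\gamma'}[k,l]|$, for each non-zero entry of $N_{\gamma'}$ in row $k$ and each $\gamma'\in\{0,1\}$;
\item to $o$ with probability $1/4$;
\item to $z_0$ with probability $(3/4-n_k+\eta c_k)/2$;
\item to $z_1$ with probability $(3/4-n_k-\eta c_k)/2$.
\end{itemize}
The last two probabilities are at least $1/4$. None of these probabilities depends on $\gamma$, and $z_2$ is unreachable from the other states of $\mathcal M$.

Let $B^*$ consist of $z_1$, $z_2$ and the core states with mark $1$. Let $f_q(m,n)$ be the probability that the embedded chain, started in $q$ at step $0$, avoids $B^*$ at steps $m+1,\dots,m+n$. For core states this does not depend on the mark. Define the vector $\phi(m,n)$ by
\[
\phi(m,n)_k=f_{(k,+1,0)}(m,n)-f_{(k,-1,0)}(m,n).
\]
Then $\phi(m,0)=0$. Condition on the first step, in which the contribution of $o$ cancels. This gives
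\[
\phi(0,n+1)=M_2\phi(0,n)+c,\qquad \phi(m+1,n)=M_1\phi(m,n)+c\quad(n\ge1).
\]
Hence, for $n\ge1$,
\[
\phi(m,n)=M_1^m(v-M_2^nv)+\sum_{l<m}M_1^l(v-M_2v).
\]
Together with~\eqref{eq:vanish}, this yields
\begin{equation}\label{eq:phi}
u\,\phi(m,n)=-g(m,n)\qquad\text{for all }m,n\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: the linear forms.}
Apply the construction of Lemma~\ref{lem:cone} to $\mathcal M$, with the forms whose positivity expresses
\begin{align}
&w_{z_1}>w_o>w_{z_2}>w_{z_0},\label{eq:T1}\\
&w_{(k,\eta,1)}>w_{(k,\eta,0)}>w_{z_2}\qquad\text{for all }k,\eta,\label{eq:T2}\\
&\ell^*(w):=\sum_ku_k\big(w_{(k,+1,0)}-w_{(k,-1,0)}\big)>0 .\label{eq:T3}
\end{align}
The coefficients of each form sum to zero. The inequalities have a common real solution, because $u\ne0$. So $s\not\sim r$, and $\sim$ is the identity. The only pair of distinct states that $\sim_\CSL$ can relate is $s,r$.

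The CTMDP is uniform, and only $s$ and $r$ have several transitions. Any state with more than two successors is $s$, $r$ or a core state. Each transition of such a state has $o$ in its support, and $o$ moves to $z_1$, which is equivalent neither to that state nor to $o$. So the CTMDP is non 2-step recurrent.

\medskip\noindent\emph{Step 4: the intended formulas.}
Call a symmetric formula $\psi=A\U^{[x,x+y]}B$, with $0<x,y<\infty$, \emph{intended} if
\begin{itemize}
\item $A$ contains $s$, $o$, $z_1$ and all core states;
\item $B\cap Q=B^*$;
\item $s\notin B$ in the continuous semantics.
\end{itemize}
We claim that then
\begin{equation}\label{eq:signal}
\ell^*(w(\psi))=e^{-x-y}H(x,y).
\end{equation}
The jump times form a Poisson process of rate $1$, independent of the states visited. Condition on $i$ jumps before time $x$, on $j$ jumps in $[x,x+y]$, and on the first jump leading to a core state $q$ with mark $0$. Then $\psi$ holds iff $\omega[t]\in B^*$ for some $t$ with $\max(i+1-\iota,2)\le t\le i+j$.

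If $i\ge1+\iota$, the formula fails with probability $f_q(i-1-\iota,\,j+\iota)$. By~\eqref{eq:phi}, the conditional contribution to $\ell^*$ is $g(i-1-\iota,\,j+\iota)=h(i,j)$. If $i\le\iota$, it fails with probability $f_q(0,\max(i+j-1,0))$, and by~\eqref{eq:vanish} the contribution is $0=h(i,j)$. Summing with the weights $e^{-x-y}x^iy^j/(i!\,j!)$ proves~\eqref{eq:signal}.

\medskip\noindent\emph{Step 5: a zero of $p$ separates $s$ from $r$.}
Take $A=S\setminus\{z_2\}$, $B=B^*$, and $(x,y)=(x_k,y_k)$ from Lemma~\ref{lem:H}. Then~\eqref{eq:T3} holds by~\eqref{eq:signal}.

We have $w_{z_0}=0<w_{z_2}=e^{-x}(1-e^{-y})$. Along the sequence, $w_{z_2}\to0$ and $w_o\to1$. Every core state has weight at least $w_o/4$, since it moves to $z_1$ with probability at least $1/4$.

Finally, $w_{z_1}>w_o$ and $w_{(k,\eta,1)}>w_{(k,\eta,0)}$. Indeed, in each pair both states lie in $A$ and have the same transition, and only the first lies in $B$. The inequality is strict because, with positive probability, exactly one jump occurs by time $x+y$ and it falls in $[x,x+y]$.

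So~\eqref{eq:T1}--\eqref{eq:T3} hold far enough along the sequence, and $s\not\sim_\CSL r$ by Lemma~\ref{lem:cone}.

\medskip\noindent\emph{Step 6: a separating formula gives a zero of $p$.}
Suppose that all forms have the same strict sign at $w(\psi)$, for some symmetric $\psi$. By~\eqref{eq:T1} or its reverse, the three sinks have distinct weights. They have at most two distinct weights in each of the following cases:
\begin{itemize}
\item $\psi$ is a next formula;
\item $\psi=A\U^{[a,b]}B$, with $s\notin A$ or $a=0$;
\item $\psi=A\U^{[a,b]}B$, with $s\in B$ in the continuous semantics.
\end{itemize}
So $\psi=A\U^{[a,b]}B$ with $s\in A$ and $a>0$, and $s\notin B$ if the semantics is continuous. The inequalities are strict, so by continuity we may assume $b<\infty$.

Let $\beta=e^{-a}-e^{-b}$. A state outside $A$ has weight $0$ or $\beta$, and a state in $B$ has weight at least $\beta$. A sink has weight $0$ if it is outside $B$, weight $\beta$ if it is in $B\setminus A$, and a common weight $\alpha\ge\beta$ if it is in $A\cap B$. All three cases must occur, so $0<\beta<\alpha$ and $b>a$. The sink with the middle weight is $z_2$, so $z_2\in B\setminus A$.

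Suppose the common sign is negative. Then $w_{z_1}=0$, so $z_1\notin B$, and also $0<w_o<\beta$. But with $z_1\notin B$ we have $w_o=0$ if $o\notin B$, and $w_o\ge\beta$ if $o\in B$. This is a contradiction.

Hence~\eqref{eq:T1}--\eqref{eq:T3} hold, $z_1\in A\cap B$, and $z_0\notin B$. The state $o$ and all core states have weight greater than $\beta$, so they lie in $A$. As $w_o<\alpha$, we have $o\notin B$. The states $(k,\eta,1)$ and $(k,\eta,0)$ both lie in $A$ and have the same transition. The first can therefore have the larger weight only if it lies in $B$ and the second does not.

Thus $\psi$ is intended. By~\eqref{eq:signal} and~\eqref{eq:T3}, $H(a,b-a)>0$. Lemma~\ref{lem:H} shows that $p$ has an integer zero.

\medskip\noindent\emph{Step 7: the lower bounds.}
We have shown that
\[
p\text{ has an integer zero}\iff s\not\sim_\CSL r\iff{\sim}={\sim_\CSL}.
\]
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, there is an integer polynomial $p_0(t,z)$ such that the set of $t\in\mathbb N$ for which $p_0(t,\cdot)$ has an integer zero is $\Sigma^0_1$-complete. The polynomials $p_0(t,\cdot)$ have bounded degree and a fixed number of variables. So the CTMDPs constructed from them have a bounded number of states and transitions.

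\medskip\noindent\emph{Step 8: the upper bounds.}
For a rational CTMDP and a bounded interval with rational ends, the optimal values can be approximated to any precision. For next formulas this is clear. For until formulas, iterate the contraction in the proof of Lemma~\ref{lem:bell}, starting from $0$. The iterates are $2\Lambda$-Lipschitz on $[0,a)$ and on $[a,b]$, so the integrals can be evaluated with certified error.

Let $\mathcal F$ be the least Boolean algebra of subsets of $S$ that contains the sets defined by atomic propositions and is closed under the following rule. If $\psi$ is built from members of $\mathcal F$ and a bounded rational interval, and a rational $c\in[0,1]$ differs from all the values $V_q^{\opt}(\psi)$, then $\{q\mid V_q^{\opt}(\psi)<c\}\in\mathcal F$.

The members of $\mathcal F$ are CSL-definable, and they can be enumerated using the approximations. The values of the formulas in the rule are constant on the atoms of $\mathcal F$. By continuity, the same holds for arbitrary intervals. By induction, every CSL formula defines a member of $\mathcal F$.

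Hence $s\not\sim_\CSL r$ iff some member of $\mathcal F$ separates $s$ from $r$, which is a $\Sigma^0_1$ condition. Finally, $\sim$ is computable, and ${\sim}={\sim_\CSL}$ says that each of the finitely many non-bisimilar pairs is separated. This is a $\Sigma^0_1$ condition too.\qed
\end{proof}

\end{document}
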